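\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rk}{rank}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\begin{document}

\title{Connectivity guarantees for any number of unicast sessions in directed acyclic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a directed acyclic network with unit capacity edges contain $k_i$ edge-disjoint paths from source $s_i$ to terminal $t_i$, for $i=1,\dots,n$. We show that all integer rates satisfying $R_i+2(R_1+\dots+R_{i-1})\le k_i$ for every $i$ are achieved by a scalar linear network code. In particular, the connectivity level $[1~3~5\dots 2n-1]$ always supports unit rate, whereas routing guarantees a common rate of only $\Theta(1/\log n)$ at this level. In the other direction, for every $n\ge3$ we construct a network of level $[2~2~4~6\dots 2n-4~~2n-3]$ in which no code, linear or not, supports unit rate. If the paths of every session share an edge with those of the first, then $[1~2~4~6\dots 2n-2]$ suffices and none of its entries can be lowered. For four sessions, we decide the feasibility of every level except the permutations of $[1~2~4~6]$ and $[2~3~3~5]$.
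\end{abstract}

\section{Introduction}
The rate at which network coding can multicast is determined by the maximum flows to the individual terminals \cite{al,km}. No comparable rule is known for multiple unicast, where each terminal wants the message of its own source. Even two sessions are as hard as the general problem \cite{katw}. It is therefore natural to ask which rates the individual maximum flows guarantee, whatever the rest of the network looks like.

For two sessions, Wang and Shroff \cite{ws} characterized the networks that support unit rate. Erez and Feder \cite{ef} showed that the rates with $R_1\le k_1$ and $R_2+2R_1\le k_2$ are achievable, and \cite{hr2} gives a region that uses further cut values. For three sessions, interference alignment was applied in \cite{meng}.

Our starting point is the work of Huang and Ramamoorthy \cite{hr11}, who classified the three-session connectivity levels with entries at most three. They proved that $[1~3~3]$ always supports unit rate and that $[2~2~3]$ does not. In \cite{hr14} they showed that $[2~2~4]$ and $[1~2~5]$ are also feasible, which decided all three-session levels but one, up to permutation. For general $n$, the guarantee in these papers is the level $[n~n\dots n]$, obtained by routing. Here we treat coding across an arbitrary number of sessions.

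\subsection{Main Contributions}
\begin{itemize}
\item For every $n$, integer rates with $R_i+2\sum_{j<i}R_j\le k_i$ for all $i$ have a scalar linear solution (Theorem \ref{thm:main}). The case $n=2$ is the region of \cite{ef}. This determines the guaranteed rates of every level within a factor of two (Corollary \ref{cor:half}). Routing can lose a factor of order $\log n$ (Theorem \ref{thm:routing}).
\item For every $n\ge3$, the level $[2~2~4\dots 2n-4~~2n-3]$ is infeasible (Theorem \ref{thm:family}). Among instances in which all sessions overlap the first, $[1~2~4\dots 2n-2]$ is a minimal level that guarantees unit rate (Corollary \ref{cor:sharp}).
\item For four sessions we classify all levels but two, up to permutation (Theorem \ref{thm:four}).
\end{itemize}
Section \ref{sec:pre} fixes the model and Section \ref{sec:routing} determines what routing guarantees. Sections \ref{sec:n} and \ref{sec:four} treat $n$ sessions and four sessions, in each case giving the counter-examples before the codes. Section \ref{sec:con} lists what remains open.

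\section{Preliminaries}
\label{sec:pre}
An instance consists of a directed acyclic graph, possibly with parallel edges, and $n$ sessions $s_i-t_i$. Sources have no incoming edges and terminals have no outgoing edges. Different sessions may share a source or a terminal. Each edge carries one symbol per time unit. The messages are independent and uniform, and that of session $i$ has $R_i$ symbols per time unit.

A rate vector is \emph{achievable} if there are block codes, with arbitrary encoding functions, whose rates tend to it and whose error probability tends to zero. Our counter-examples hold in this sense. Our codes are linear and make no errors. They are \emph{scalar} if they use one time unit and \emph{vector} codes otherwise. We take coefficients from the algebraic closure of $GF(2)$, so any finite collection of our codes is defined over a common finite field. Finitely many nonzero polynomials can always be made nonzero simultaneously, and we call such a choice of coefficients \emph{generic}.

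\begin{definition}
{\it Connectivity level.} An instance has level $[k_1\dots k_n]$, with all $k_i\ge1$, if for each $i$ it contains a set $\cP_i$ of $k_i$ edge-disjoint $s_i-t_i$ paths. The level is \emph{feasible} if $(1,\dots,1)$ is achievable in every such instance, and \emph{infeasible} otherwise.
\end{definition}

Requiring the maximum flows to equal $k_i$, as in \cite{hr11}, gives the same notion, because a source can be placed behind $k_i$ parallel edges. Raising an entry preserves feasibility. We regard the sets $\cP_i$ as part of the instance.

\begin{definition}
{\it Overlap.} Sessions $i$ and $j$ overlap if a path of $\cP_i$ and a path of $\cP_j$ share an edge.
\end{definition}

We describe examples by lists of paths such as $s\to e\to e'\to t$. Here $e$ and $e'$ are \emph{named edges}, no two of which have a common endpoint, and each arrow stands for a connecting edge. The signal on a named edge is denoted by the same letter. It is a function of the signals and messages that directly precede it in the list.

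\section{Multiple unicast under routing}
\label{sec:routing}
The routing solution for $[n\dots n]$ in \cite{hr11} lets the sessions take turns. In the worst case routing can do no better.

\begin{theorem}
\label{thm:routing}
A rational rate vector has a vector routing solution in every instance of level $[k_1\dots k_n]$ if and only if $\sum_iR_i/k_i\le1$.
\end{theorem}
\begin{IEEEproof}
If the condition holds, give session $i$ the whole network for a fraction $R_i/k_i$ of the time.

Conversely, let $m=k_1\cdots k_n$ and take a chain $e_1\to\dots\to e_m$. For each $i$, divide it into $k_i$ blocks of $m/k_i$ consecutive named edges. Connect $s_i$ to the first edge of each block, and the last edge of each block to $t_i$. Every $s_i-t_i$ path contains a whole block. The total load on the $m$ named edges is therefore at least $\sum_iR_im/k_i$, and it cannot exceed $m$.
\end{IEEEproof}

At level $[1~3\dots 2n-1]$, the common rate guaranteed by routing is thus $\big(\sum_{i=1}^n\frac1{2i-1}\big)^{-1}=\Theta(1/\log n)$.

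\section{Network coding for $n$ unicast sessions}
\label{sec:n}

\subsection{Infeasible Instances}
Each converse below assumes a sequence of codes that achieves the required rates. We measure entropy in symbols per time unit and pass to a subsequence along which all joint entropies of messages and signals converge. The limit $H$ obeys the Shannon inequalities, and $H(e)\le1$ for every edge $e$.

We say that $S$ \emph{determines} $Y$ if $H(Y|S)=0$. Independence also refers to the limit. By Fano's inequality, the signals entering a terminal determine its message. We use two standard facts.
\begin{itemize}
\item[(F1)] If $(Y,S)$ determines $Y'$ and $H(Y'|S)\ge H(Y|S)$, then $(Y',S)$ determines $Y$. Indeed, $H(Y|Y',S)=H(Y|S)-H(Y'|S)$.
\item[(F2)] If each of $(Z,S)$ and $(Z',S)$ determines $Y$, and $I(Z;Z'|S)=0$, then $S$ determines $Y$. Indeed, $H(Y|S)\le I(Z,Y;Z',Y|S)=I(Z;Z'|S)$.
\end{itemize}

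\begin{theorem}
\label{thm:family}
For $n\ge3$, the level with $k_1=2$, $k_j=2j-2$ for $2\le j<n$, and $k_n=2n-3$ is infeasible.
\end{theorem}
\begin{IEEEproof}
Sessions 1 and 2 share a source $s$ and a terminal $t$. Their joint message $X$ has entropy 2, and their two paths are
\begin{align*}
&s\to a_3\to b_3\to c_3\to a_4\to b_4\to c_4\to\cdots\\
&\qquad\to a_{n-1}\to b_{n-1}\to c_{n-1}\to a_n\to p\to t,\\
&s\to p'\to r\to t.
\end{align*}
For $3\le j\le n$, session $j$ has message $Z_j$. It has the path $s_j\to p\to p'\to t_j$, and a path $s_j\to e\to t_j$ for each
\[
e\in\{r,\ a_3,\dots,a_j,\ b_3,\dots,b_{j-1}\}.
\]
These are $2j-3$ paths. If $j<n$, it also has the path $s_j\to c_j\to t_j$. For $n=3$ the first $s-t$ path is $s\to a_3\to p\to t$, and we recover the example of \cite{ef,hr11}.

Write $Z=(Z_3,\dots,Z_n)$, and use $Z_{\ge j}$ and $Z_{>j}$ for its final segments. Put
\[
S_j=(p',\ r,\ a_3,\dots,a_j,\ b_3,\dots,b_{j-1}).
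\]
Terminal $t_j$ observes $(S_j,c_j)$ for $j<n$, and $t_n$ observes only $S_n$.

Suppose that unit rate is achievable. Then $(p,r)$ determines $X$, so $H(p,r)=2$, and by (F1) $X$ determines $(p,r)$. Hence $H(p|Z)=1$. Any named edge $e$ of the first $s-t$ path determines $p$ together with $Z$, so $H(e|Z)=1$. Now $c_j$ is a function of $(b_j,Z_j)$, and $a_{j+1}$ is a function of $(c_j,Z_{>j})$. By (F1),
\begin{align}
(c_j,Z_j)&\text{ determines }b_j,\label{eq:b}\\
(a_{j+1},Z_{>j})&\text{ determines }c_j.\label{eq:c}
\end{align}
We prove by induction that
\begin{equation}
\label{eq:ind}
H(S_j)=H(S_j|Z_{\ge j})=j-1,\qquad 3\le j\le n.
\end{equation}

\noindent{\it Base case.} The signal $p'$ is a function of $(p,X)$, so $X$ determines $(p',r)$. This pair is therefore independent of $Z$, and $H(r|p')=H(r|p',Z)=0$. Thus $H(S_3)=H(a_3,p')\le2$. On the other hand, $(S_3,Z)$ determines $(p,r)$ and hence $X$, so $H(S_3|Z)\ge2$.

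\noindent{\it Induction step.} Assume (\ref{eq:ind}) for some $j<n$. Then $S_j$, $Z_j$ and $Z_{>j}$ are mutually independent. Since $(c_j,S_j)$ determines $Z_j$ and $H(Z_j|S_j)=1$, (F1) shows that $(Z_j,S_j)$ determines $c_j$. By (\ref{eq:b}) it determines $b_j$. But $b_j$ is also a function of $(a_j,Z_{>j})$, so by (F2) $S_j$ determines $b_j$. Consequently
\[
H(S_{j+1})=H(S_j,b_j,a_{j+1})\le j.
\]
By (\ref{eq:c}), $(S_{j+1},Z_{>j})$ determines $c_j$ and hence $Z_j$. Therefore
\[
H(S_{j+1}|Z_{>j})\ge H(S_j,Z_j|Z_{>j})=j,
\]
which completes the induction.

For $j=n$, (\ref{eq:ind}) says that everything $t_n$ observes is independent of $Z_n$, a contradiction.
\end{IEEEproof}

\subsection{Feasible Instances}
We use the transfer matrices of \cite{km}. As in \cite{hr14}, we combine generic coding inside the network with precoding at the sources.

\subsubsection{Transfer matrices}
Discard the edges that lie on no path of any $\cP_i$. Extend each path by a private \emph{input} edge at its start and a private \emph{output} edge at its end. These represent operations inside the source and the terminal.

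A \emph{transition} is a pair of consecutive edges of one of the paths, counted once for each path containing it. Every transition has its own coefficient. The signal on a non-input edge is the sum, over the transitions into it, of the coefficient times the preceding signal. A \emph{route} is a sequence of edges linked by transitions, possibly of different paths.

Let $M_{ij}$ be the $k_i\times k_j$ transfer matrix from the inputs of session $j$ to the outputs of session $i$. Its entries are polynomials in the coefficients. Setting the coefficients of $\cP_i$ to 1 and all others to 0 makes $M_{ii}$ the identity, so $\det M_{ii}$ is a nonzero polynomial.

A route uses each edge at most once. Hence, if one coefficient, or the signal on one edge, is multiplied by an indeterminate $\lambda$, the full transfer matrix takes the form $M'+\lambda M''$ with $\rk M''\le1$. Every minor then has degree at most one in $\lambda$.

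Session $i$ uses a $k_i\times R_i$ precoder $V_i$ and an $R_i\times k_i$ decoder $U_i$. A set $S$ of sessions is \emph{served} if $U_iM_{ii}V_i$ is invertible for $i\in S$ and $U_iM_{ij}V_j=0$ for distinct $i,j\in S$. These are the usual conditions of linear interference alignment \cite{yetis}. They give a scalar linear code for $S$.

\begin{lemma}
\label{lem:ext}
Fix the coefficients, and suppose that $S$ is served with total rate $\rho$. Let $l\notin S$, with $M_{ll}$ invertible. Form the $\rho\times k_l$ matrix $A$ with block rows $U_iM_{il}$ and the $k_l\times\rho$ matrix $B$ with block columns $M_{li}V_i$, for $i\in S$. Put $D=AM_{ll}^{-1}B$. Then session $l$ can be served as well, with no change for $S$, at any integer rate up to
\[
k_l-\rk A-\rk B+\rk D\ \ge\ k_l-2\rho+\rk D.
\]
\end{lemma}
\begin{IEEEproof}
The space $M_{ll}\ker A$ has dimension $k_l-\rk A$. Its intersection with the column space of $B$ is $B\ker D$, which has dimension $\rk B-\rk D$. We can therefore choose the required number of columns of $V_l$ in $\ker A$ so that the columns of $M_{ll}V_l$ are independent modulo the column space of $B$. Choose $U_l$ so that $U_lB=0$ and $U_lM_{ll}V_l$ is the identity.
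\end{IEEEproof}

Thus each unit of rate already served costs a new session at most two paths, and a nonzero $D$ gives at least one back.

\begin{definition}
{\it Core.} The core is the set of edges lying on routes from inputs of session 1 to outputs of session 1. A session \emph{meets the core} if one of its paths has an edge in it. This holds in particular if it overlaps session 1.
\end{definition}

\begin{lemma}
\label{lem:overlap}
Let $l\ne1$, and suppose that an edge $e$ of $\cP_l$ lies on a route from input $a$ to output $b$ of session 1. Then the $(b,a)$ entry of $M_{1l}M_{ll}^{-1}M_{l1}$ is a nonzero rational function of the coefficients.
\end{lemma}
\begin{IEEEproof}
Let $h$ be the $(b,a)$ entry of $M_{11}$ and let $\delta=\det M_{ll}$. Let $\Delta$ be the minor of the full transfer matrix obtained by bordering $M_{ll}$ with row $b$ and column $a$. By the Schur complement formula, the entry in question is $(h\delta-\Delta)/\delta$.

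Multiply the signal on $e$ by $\lambda$. Specializing the coefficients to the given route yields $h=\lambda$, and specializing them to $\cP_l$ yields $\delta=\lambda$. So $h$ and $\delta$ both have degree one in $\lambda$. Then $h\delta$ has degree two and cannot equal the minor $\Delta$.
\end{IEEEproof}

\subsubsection{Code assignment}
\begin{theorem}
\label{thm:main}
In an instance of level $[k_1\dots k_n]$, nonnegative integer rates $R_1,\dots,R_n$ have a scalar linear solution in each of the following cases.
\begin{itemize}
\item[(a)] $R_i+2\sum_{j<i}R_j\le k_i$ for all $i$.
\item[(b)] Every session meets the core, $1\le R_1\le k_1$, and $R_i+2\sum_{j<i}R_j\le k_i+1$ for all $i\ge2$.
\end{itemize}
In particular, $[1~3~5\dots2n-1]$ is feasible for every $n$.
\end{theorem}
\begin{IEEEproof}
For (a), choose the coefficients so that all $M_{ii}$ are invertible. Add the sessions in the order $1,\dots,n$ by Lemma \ref{lem:ext}.

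For (b), Lemma \ref{lem:overlap} lets us require in addition that $M_{1l}M_{ll}^{-1}M_{l1}\ne0$ for all $l\ge2$. For generic $U_1$ and $V_1$, the matrix $U_1M_{11}V_1$ is invertible and every $U_1M_{1l}M_{ll}^{-1}M_{l1}V_1$ is nonzero. The latter is a block of $D$ when session $l$ is added, so $\rk D\ge1$ at each step after the first.
\end{IEEEproof}

In case (a), any field with more than $n$ elements will do, since $\prod_i\det M_{ii}$ has degree at most $n$ in each coefficient.

\begin{corollary}
\label{cor:half}
Let $k_1\le\dots\le k_n$. A rate vector $R$ that is achievable in every instance of this level satisfies $\sum_{j\le i}R_j\le k_i$ for all $i$. Conversely, if a rational $R$ satisfies these inequalities, then $R/2$ is achievable in every such instance.
\end{corollary}
\begin{IEEEproof}
For the first claim, give session $i$ the paths $s_i\to e_m\to t_i$ for $1\le m\le k_i$. Sessions $1,\dots,i$ must then cross a cut of $k_i$ edges.

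For the second, choose $T$ so that $TR/2$ is integral. Over $T$ time units the network has level $[Tk_1\dots Tk_n]$, and Theorem \ref{thm:main}(a) applies.
\end{IEEEproof}

\begin{corollary}
\label{cor:sharp}
Among instances in which every session overlaps session 1, the level $[1~2~4\dots2n-2]$ guarantees unit rate. This fails if any one entry is lowered.
\end{corollary}
\begin{IEEEproof}
The guarantee follows from Theorem \ref{thm:main}(b). Now lower entry $j$; the case $j=1$ is trivial. For $j=2$, send sessions 1 and 2 through one edge $a_3$. For $j\ge3$, take the $j$-session network of Theorem \ref{thm:family}, with $\cP_1$ consisting of the first $s-t$ path.

Give each later session one path through $a_3$ and enough direct edges. A code for this instance would yield a code for the first $j$ sessions on fixing the later messages suitably, and no such code exists.
\end{IEEEproof}

\section{Network coding for four unicast sessions}
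\label{sec:four}
The following theorem makes no overlap assumption.

\begin{theorem}
\label{thm:four}
Let $k_1\le k_2\le k_3\le k_4$, and suppose that the level is neither $[1~2~4~6]$ nor $[2~3~3~5]$. It is feasible if and only if it is entrywise at least one of
\begin{equation}
\label{eq:list}
\begin{gathered}
{[1~3~4~4],\quad[1~2~5~5],\quad[1~3~3~6],}\\
{[2~2~4~6],\quad[1~2~4~7],\quad[3~3~3~5].}
\end{gathered}
\end{equation}
In the feasible cases a vector linear code suffices.
\end{theorem}

\subsection{Infeasible Instances}
The level $[1~1~k_3~k_4]$ is infeasible because of a shared edge. Theorem \ref{thm:family} rules out $[2~2~3~k_4]$ and $[2~2~4~5]$. We need two more examples.

\begin{lemma}
\label{lem:3334}
The level $[3~3~3~4]$ is infeasible.
\end{lemma}
\begin{IEEEproof}
Take the network of Theorem \ref{thm:family} for $n=3$, and add a named edge $e$ with paths $s\to e\to t$ and $s_3\to e\to t_3$. Place three sessions at $s-t$, so that $H(X)=3$.

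Now $X$ and $(p,r,e)$ determine each other. As in the base case above, $H(r|p')=0$. The observation $S=(a_3,p',r,e)$ of $t_3$ therefore satisfies $H(S)\le3$. Also $(S,Z_3)$ determines $X$, so $H(S|Z_3)\ge3$. Thus $S$ is independent of $Z_3$.
\end{IEEEproof}

\begin{lemma}
\label{lem:1335}
The level $[1~3~3~5]$ is infeasible.
\end{lemma}
\begin{IEEEproof}
Session 1 has message $X$ and session 4 has message $W$. Sessions 2 and 3 share a source $s$, a terminal $t$ and a joint message $Z$ of entropy 2. The paths are
\begin{align*}
&s_1\to c_1\to c_2\to t_1,\\
&s\to c_1\to d_1\to t,\qquad s\to q\to p\to t,\\
&s\to p'\to r\to c_2\to d_2\to t,\\
&s_4\to p\to p'\to t_4,\\
&s_4\to e\to t_4\quad\text{for }e\in\{q,r,d_1,d_2\}.
\end{align*}
The signals $q,p,p',r$ are functions of $(Z,W)$. Suppose that $c_2$ determines $X$ and that $(p,d_1,d_2)$ determines $Z$. We show that the observation $S=(q,p',r,d_1,d_2)$ of $t_4$ is independent of $W$.

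\emph{Step 1.} By (F1), $X$ determines $c_2$, so $(X,W)$ determines $d_2$. Since $(c_1,Z,W)$ determines $X$, we have $H(c_1|Z,W)=1$. So $c_1$ is independent of $(Z,W)$, and
\[
H(d_2|d_1,p,W)\ge H(Z|d_1,p,W)=H(Z|p,W)\ge1.
\]
Hence $H(d_2|W)=1$, and by (F1) $(d_2,W)$ determines $X$. It follows that $H(d_2|Z,W)=1$, so $d_2$, $Z$ and $W$ are mutually independent.

\emph{Step 2.} We have $H(p,d_1,d_2|Z)\le3-2=H(d_2|Z)$, so $(Z,d_2)$ determines $p$ and $d_1$. Since $(Z,W)$ also determines $p$, (F2) shows that $Z$ determines $p$. It then determines $p'$, which is a function of $(p,Z)$.

\emph{Step 3.} The tuple $(c_1,X,p,W)$ determines $d_1$, $d_2$ and hence $Z$. Thus $H(c_1|X)\ge H(Z|X,p,W)\ge1$, which gives $H(X|c_1)=1$. Since $(c_1,r)$ determines $X$, we get $H(r)=1$, and by (F1) $(c_1,X)$ determines $r$. As $r$ is independent of $X$, another use of (F1) shows that $(r,X)$ determines $c_1$.

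Each of $(Z,X)$ and $(Z,W)$ now determines $r$, so $Z$ does by (F2). Thus $(p',r)$ is independent of $W$, and $H(r|p')=H(r|p',W)=0$.

\emph{Step 4.} The tuple $(r,d_2,W)$ determines $X$, then $c_1$, then $d_1$. By Step 2, $(r,d_2,Z)$ also determines $d_1$. Moreover $I(Z;W|r,d_2)=0$, by Step 1 and because $Z$ determines $r$. By (F2), $(r,d_2)$ determines $d_1$. Therefore $H(S)=H(q,p',d_2)\le3$.

Finally, $(S,W)$ determines $p$, $Z$ and $X$, so $H(S|W)\ge3$. Hence $S$ is independent of $W$.
\end{IEEEproof}

\subsection{Feasible Instances}
We use two observations from \cite{hr11}. First, two sessions of level $[1~k]$ always achieve the rates $(1,k-1)$. (This also follows from Theorem \ref{thm:main}(b) if they overlap, and from routing if they do not.) Second, two sessions with the same connectivity can take turns at rate 2. Apart from $[1~2~4~7]$, the levels in (\ref{eq:list}) thereby reduce to problems with two or three sessions.

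The next lemma shows that a third session gets a path back even if it avoids the core. The price is that some coefficients may have to be zero. Its last step uses an observation from \cite[Lemma 9]{hr14}: the last shared edge is seen at the ends of both paths through it.

\begin{lemma}
\label{lem:series}
Consider three sessions of level $[k_1~k_2~k_3]$, where sessions 1 and 2 overlap. Suppose that $R_2=k_2-2k_1+1$ and $R_3=k_3-2(k_1+R_2)+1$ are positive. Then $(k_1,R_2,R_3)$ has a scalar linear solution.
\end{lemma}
\begin{IEEEproof}
By Theorem \ref{thm:main}(b), we may assume that session 3 does not meet the core $C$.

\emph{Three stages.} Let $E^+$ consist of the outputs of sessions 2 and 3, together with the edges outside $C$ that are reachable by a route from an input of session 1. Let $E^-$ consist of the edges outside $C\cup E^+$. No transition goes backwards in the order $E^-,C,E^+$. Each path of $\cP_2$ therefore has a nonempty \emph{prefix} in $E^-$, a possibly empty part in $C$, and a nonempty \emph{suffix} in $E^+$. Each path of $\cP_3$ has only a prefix and a suffix, which we join with coefficient 1.

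For $i,j\in\{2,3\}$, let $L_{ij}$ be the transfer matrix from the inputs of session $j$ to the last edges of the prefixes of session $i$. Let $N_{ij}$ be the transfer matrix from the signals injected into the suffixes of session $j$ to the outputs of session $i$.

The middle stage receives the inputs $x$ of session 1 and the signals $y$ at the ends of the prefixes of session 2. It delivers $K_{11}x+K_{12}y$ to $t_1$ and injects $K_{21}x+K_{22}y$ into the suffixes of session 2.

\emph{A minimal solution.} Call a $k_2\times R_2$ matrix $\Phi$ and an $R_2\times k_2$ matrix $\Psi$ an \emph{admissible pair} if
\[
K_{12}\Phi=0,\qquad\Psi K_{21}=0,\qquad\det(\Psi K_{22}\Phi)\ne0.
\]
Apply Theorem \ref{thm:main}(b) to sessions 1 and 2 alone, and keep the resulting coefficients in the middle stage. Then $K_{11}$ is invertible and that code supplies the admissible pair $(L_{22}V_2,U_2N_{22})$.

Among all admissible pairs, choose one that minimizes $|I|+|J|$, where $I$ indexes the nonzero rows of $\Phi$ and $J$ the nonzero columns of $\Psi$. Switch off the prefixes of session 2 outside $I$ and its suffixes outside $J$. That is, set to zero the coefficients of their transitions, including those that join them to the middle stage. Restrict all matrices accordingly.

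If no remaining prefix or suffix of session 2 shares an edge with $\cP_3$, we can serve sessions 1 and 2 and route session 3 at rate $k_3$. Assume from now on that there is a shared edge.

\emph{The code.} Choose the remaining coefficients inside $E^-$ and $E^+$ to be nonzero and to make $L_{22},L_{33},N_{22},N_{33}$ invertible. Multiply by $\epsilon$ the coefficients of the transitions that lead from the prefixes of session 2 into the middle stage. Then $M_{11}=K_{11}$, and for $i,j\in\{2,3\}$,
\begin{gather*}
M_{1j}=\epsilon K_{12}L_{2j},\qquad M_{i1}=N_{i2}K_{21},\\
M_{ij}=\epsilon N_{i2}K_{22}L_{2j}+N_{i3}L_{3j}.
\end{gather*}
Let $U_1$ and $V_1$ be identity matrices, $V_2=L_{22}^{-1}\Phi$ and $U_2=\Psi N_{22}^{-1}$. For all but finitely many $\epsilon$, sessions 1 and 2 are served and $M_{33}$ is invertible. By Lemma \ref{lem:ext}, it suffices to show that the matrix $D$ for session 3 does not vanish identically in $\epsilon$.

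Suppose that it does. Define
\begin{align*}
L'&=L_{22}-L_{23}L_{33}^{-1}L_{32},&\Phi'&=L'V_2,\\
N'&=N_{22}-N_{23}N_{33}^{-1}N_{32},&\Psi'&=U_2N'.
\end{align*}
Since $M_{33}$ is invertible at $\epsilon=0$, we can expand the blocks of $D$ as power series. The off-diagonal blocks are
\begin{align*}
D_{12}&=\epsilon K_{12}(\Phi-\Phi')+O(\epsilon^2),\\
D_{21}&=(\Psi-\Psi')K_{21}+O(\epsilon).
\end{align*}
Hence $K_{12}\Phi'=0$ and $\Psi'K_{21}=0$.

In the block matrix $(M_{ij})_{i,j\in\{2,3\}}$, subtract $N_{23}N_{33}^{-1}$ times block row 3 from block row 2. Then subtract block column 3 times $L_{33}^{-1}L_{32}$ from block column 2. The Schur complement of $M_{33}$ is unchanged. The $(2,2)$ block becomes $\epsilon N'K_{22}L'$, and both off-diagonal blocks become $O(\epsilon)$. Therefore
\[
D_{22}=U_2M_{22}V_2-\epsilon\Psi'K_{22}\Phi'+O(\epsilon^2).
\]
The coefficient of $\epsilon$ gives $\Psi'K_{22}\Phi'=\Psi K_{22}\Phi$. So $(\Phi',\Psi')$, padded with zeros outside $I$ and $J$, is admissible.

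Suppose that a remaining prefix of session 2 shares an edge with $\cP_3$. Take the last such edge $e$ in a topological order, say on prefix $i\in I$. The two prefixes through $e$ both end with a nonzero multiple of the signal on $e$. Thus row $i$ of $[L_{22}~L_{23}]$ is a multiple of a row of $[L_{32}~L_{33}]$. So row $i$ of $L'$, and hence of $\Phi'$, is zero.

Symmetrically, if a remaining suffix shares an edge with $\cP_3$, the first such edge gives a zero column of $N'$, and hence of $\Psi'$, with index in $J$. Either conclusion contradicts the minimality of $|I|+|J|$.
\end{IEEEproof}

\begin{corollary}
\label{cor:three}
The levels $[1~2~5~5]$, $[1~3~3~6]$ and $[2~2~4~6]$ are feasible.
\end{corollary}
\begin{IEEEproof}
It suffices to achieve $(1,1,2)$ at level $[1~2~5]$, $(1,2,1)$ at level $[1~3~6]$, and $(2,1,1)$ at level $[2~4~6]$. If sessions 1 and 2 overlap, apply Lemma \ref{lem:series}. Otherwise $(k_1,k_2,0)$ is achieved by routing, and we use the respective mixtures
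\begin{gather*}
\tfrac12(1,2,0)+\tfrac12(1,0,4),\qquad\tfrac23(1,3,0)+\tfrac13(1,0,5),\\
\tfrac12(2,4,0)+\tfrac12(2,0,2).
\end{gather*}
The point $(2,0,2)$ comes from Theorem \ref{thm:main}(a).
\end{IEEEproof}

\begin{lemma}
\label{lem:1247}
The level $[1~2~4~7]$ is feasible.
\end{lemma}
\begin{IEEEproof}
If sessions 1 and 2 do not overlap, use
\[
\tfrac12(1,2,0,0)+\tfrac13(1,0,3,0)+\tfrac16(1,0,0,6).
\]
Otherwise Lemma \ref{lem:series} gives $(1,1,0,2)$. We are then done if $(1,1,2,0)$ has a linear solution, so assume that it has none.

Write $M_{12}=(h_1,h_2)$ and $M_{21}=(h_1',h_2')^T$. Put $U_1=V_1=1$, $V_2=(h_2,-h_1)^T$ and $U_2=(h_2',-h_1')$. When $M_{12}$ and $M_{21}$ are nonzero, this is, up to scaling, the only choice that can serve sessions 1 and 2 at unit rate. By Lemmas \ref{lem:ext} and \ref{lem:overlap}, it does serve them for generic coefficients. The matrix $D$ for session 3 is now a rational function of the coefficients. If it is nonzero, then for generic coefficients Lemma \ref{lem:ext} adds session 3 at rate $4-4+1=1$, and then session 4 at rate $7-6=1$.

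To show that $D\ne0$, set the coefficients of $\cP_4$ to zero and consider the first three sessions. If session 3 meets their core, Lemma \ref{lem:overlap} applies. Suppose that it does not. Then both paths of $\cP_2$ share an edge with the path of session 1. Otherwise we could route session 1, and obtain the rates $(1,2)$ on a free path of $\cP_2$ and on $\cP_3$ by Theorem \ref{thm:main}(a).

In the proof of Lemma \ref{lem:series}, a generic two-session code therefore gives $K_{12}$ and $K_{21}$ with no zero entry. This forces $I=J=\{1,2\}$, so nothing is switched off. Routing session 3 at rate 4 is excluded by assumption. That proof thus produces coefficients with $M_{12}\ne0$, $M_{21}\ne0$, $\det M_{33}\ne0$ and $D\ne0$.
\end{IEEEproof}

\begin{lemma}
\label{lem:1344}
The level $[1~3~4~4]$ is feasible.
\end{lemma}
\begin{IEEEproof}
We achieve $(1,1,2)$ at level $[1~3~4]$. If session 2 does not overlap session 1, use $\frac13(1,3,0)+\frac23(1,0,3)$. If session 3 does not, use $\frac12(1,0,4)+\frac12(1,2,0)$.

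Otherwise take generic coefficients, and apply Lemmas \ref{lem:ext} and \ref{lem:overlap} with $S=\{1\}$ to sessions 2 and 3 separately. This gives $(U_2,V_2)$ of rate 2 and $(U_3,V_3)$ of rate 3, each compatible with session 1. What remains is a two-session system with matrices $Q_{ij}=U_iM_{ij}V_j$, where $Q_{22}$ and $Q_{33}$ are identities of orders 2 and 3.

We choose a row $u$ and a column $v$ of length 2 with $uv\ne0$. If $Q_{23}Q_{32}\ne0$, choose them so that also $uQ_{23}Q_{32}v\ne0$. If $Q_{23}Q_{32}=0$, then $\rk Q_{23}+\rk Q_{32}\le3$, so we can choose them with $uQ_{23}=0$ or $Q_{32}v=0$. In each case $(u,v)$ serves session 2 at rate 1. Lemma \ref{lem:ext}, whose proof applies equally to the matrices $Q_{ij}$, adds session 3 at rate 2.
\end{IEEEproof}

\begin{lemma}
\label{lem:3335}
The level $[3~3~3~5]$ is feasible.
\end{lemma}
\begin{IEEEproof}
We achieve $(3,1)$ at level $[3~5]$. Call an edge \emph{common} if it lies on a path of each session. If some path of $\cP_1$ has no common edge, route one symbol on it and apply Theorem \ref{thm:main}(a) to the other paths. So assume that all three have common edges.

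Work over the field of rational functions in the coefficients, and let $D=M_{12}M_{22}^{-1}M_{21}$. By Lemma \ref{lem:overlap}, its diagonal entries are nonzero. Lemma \ref{lem:ext} gives the result unless
\[
\rk M_{12}=\rk M_{21}=3\quad\text{and}\quad\rk D=1.
\]
Assume this, and write $D=\alpha\beta$, where the column $\alpha$ and the row $\beta$ have no zero entry.

For a common edge $e$, let $f_e$ be the transfer row from the inputs of session 1 to $e$, and let $g_e$ be the transfer column from $e$ to the outputs of session 1. Both are nonzero. Let $\cA$ be the set of common edges with $g_e$ proportional to $\alpha$, and $\cB$ the set with $f_e$ proportional to $\beta$.

\emph{Step 1. The first and last common edges of each path of $\cP_2$ lie in $\cA\cup\cB$.} Let $e$ be the last common edge of $\pi\in\cP_2$, and let $\lambda$ be the coefficient of the transition of $\cP_1$ that leaves $e$. The output of $\pi$ is a multiple of the signal on $e$. Changing $\lambda$ therefore adds multiples of this output's row to the other rows of the full transfer matrix. So the Schur complement $M_{11}-D$ does not depend on $\lambda$. Taking formal derivatives,
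\[
(\partial_\lambda\alpha)\beta+\alpha(\partial_\lambda\beta)=\partial_\lambda M_{11}=\lambda^{-1}g_ef_e.
\]
Thus $(ug_e)(f_ev)=0$ whenever $u\alpha=0$ and $\beta v=0$, which means that $e\in\cA\cup\cB$. First common edges are handled by reversing the network.

\emph{Step 2. Two bottlenecks.} Each nonzero row of $M_{21}$ is a multiple of $f_e$ for a last common edge $e$. Since $\rk M_{21}=3$, there are two such edges $e_1,e_2$ with $f_{e_1},f_{e_2},\beta$ independent. By Step 1 they lie in $\cA$. Symmetrically, $\cB$ is nonempty.

Two edge-disjoint routes from $\cA$ to the outputs of session 1 would give two independent columns $g_e$, as we see by specializing the coefficients to these routes. By Menger's theorem, a single edge $w$ therefore lies on all routes from $\cA$ to these outputs. In particular, $w$ lies on a path $P\in\cP_1$, and all of $\cA$ lies on $P$ at or before $w$. Likewise, an edge $w'$ of a path $P'\in\cP_1$ lies on all routes from the inputs of session 1 to $\cB$. All of $\cB$ lies on $P'$ at or after $w'$.

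Fix a topological order of the edges. Note that a route can pass from one path of $\cP_1$ to the next one it visits only along a single path of $\cP_2$.

\emph{Step 3. The edge $w'$ strictly precedes $w$.} Since $f_{e_1}$ and $f_{e_2}$ are independent, one of $e_1,e_2$ is reachable from a path of $\cP_1$ other than $P$. So some $\pi\in\cP_2$ visits such a path and afterwards visits $P$ at or before $w$. From the first common edge of $\pi$ we can follow $\pi$ to that other path and reach its output without using $w$. This first common edge is therefore not in $\cA$. It lies in $\cB$, hence at or after $w'$, and it strictly precedes $w$.

\emph{Step 4.} Since $\alpha$ has no zero entry, there is a route from $e_1$, through $w$, to the output of a path of $\cP_1$ other than $P$. So some $\pi\in\cP_2$ visits $P$ at or after $w$ and afterwards visits another path of $\cP_1$. Its last common edge $e$ strictly follows $w$, so $e\in\cB$.

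One of these two visits is to a path other than $P'$. Follow that path from its input to the visit, and then follow $\pi$ to $e$. By Step 3 this route avoids $w'$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:four}]
Corollary \ref{cor:three} and Lemmas \ref{lem:1247}--\ref{lem:3335} give linear codes for the six levels in (\ref{eq:list}). Consider a sorted level that is at least none of them and is not one of the two exceptions. If $k_2=1$, it is infeasible.

If $k_2=2$, then $k_3\le4$. Either $k_3\le3$, or $k_3=4$ and $k_4\le5$. Theorem \ref{thm:family} covers both cases.

If $k_2\ge3$, then $k_2=k_3=3$ and $k_4\le5$. Either $k_4\le4$ and Lemma \ref{lem:3334} applies, or the level is $[1~3~3~5]$ and Lemma \ref{lem:1335} applies.
\end{IEEEproof}

\section{Conclusions and Future Work}
\label{sec:con}
For any number of sessions, coding lets each unit of rate cost every later session at most two paths. This determines the rates guaranteed by a connectivity level within a factor of two. When all sessions overlap the first, the level $[1~2~4\dots2n-2]$ guarantees unit rate and is minimal.

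We have not decided whether the overlap assumption can be dropped; for $n=4$ this is the open level $[1~2~4~6]$. The level $[2~3~3~5]$ also remains open, as does the best constant in Corollary \ref{cor:half}.

\end{document}
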